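# THE LIMITS OF CORRECTING INPUT NOISE IN BINARY CLASSIFICATION: DIMENSION-FREE LOWER BOUNDS FROM SECRET SHARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a Lipschitz classifier on noisy inputs adds a term of order $\sqrt D$ to its excess-risk bound, where $D$ is the mean squared norm of the noise. This paper studies how much of that term can be removed when the noise law is known and has independent coordinates. We take the worst case over Lipschitz classes of a given Rademacher complexity, and consider rules that return a member of the class. For additive noise with bounded standardized densities, we determine the exponential factor by which noise inflates the sample complexity, up to dimension-free constants in the exponent and in the accuracy. In particular, no correction improves the order $\sqrt D$ unless the sample size is exponential in the effective rank of the noise or clean data alone do better. For Gaussian noise with proportional covariances, we obtain the minimax rate for every spectrum and every sequence of noise levels. The same rate is the critical margin for misclassification. For log-concave Berkson noise, $\sqrt D$ is replaced by the largest coordinate standard deviation. The additive lower bounds use secret sharing to build classes that are far apart but nearly indistinguishable after noise.

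## 1 INTRODUCTION

Training features are often measured with error, while the classifier is judged on accurate features. Anonymous (n.d.) studied this problem for bounded Lipschitz classes. If example $i$ has noise level $D_i=\mathbb E\|X_i^*-X_i\|_2^2$, their Theorem 2 bounds the excess surrogate risk of the classifier that ignores the noise by a constant times

$$\mathcal R(\mathcal F)+\sqrt{\frac{\log n}{n}}+\frac1n\sum_{i=1}^n\sqrt{D_i},\tag{1}$$

where $\mathcal R(\mathcal F)$ is the Rademacher complexity. They reduce the last term by adding clean examples.

The bound holds in any dimension and treats additive and Berkson noise alike. In both models $D_i$ is the trace of the noise covariance, which for an image sums over all pixels. We ask whether a learner who knows the noise law can do better than this trace.

### 1.1 RELATED WORK

Known additive noise is classically removed with deconvolution kernels (Stefanski and Carroll 1990). Loustau and Marteau (2015) used them in empirical risk minimization and obtained minimax classification rates under smoothness and margin assumptions. Delaigle and Meister (2008) weighted observations with different error laws. Our upper bounds combine these ideas.

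Lipschitz test functions also arise in Wasserstein deconvolution. Dedecker and Michel (2013) proved the rate $(\log n)^{-1/2}$ for Gaussian noise in fixed dimension, with constants that depend on the dimension and the noise law. Durot and Mukherjee (2024) treated vanishing noise on the line. Daras, Cherapanamjeri, and Daskalakis (2024) quantified the value of samples with different Gaussian noise levels for finite mixtures. Dang, Patil, and Rinaldo (2027) studied high-dimensional linear prediction from noisy covariates. None of these results decides whether the trace in (1) is necessary for general Lipschitz classes.

The closest lower bound we know is due to Regev and Vijayaraghavan (2017, Theorem 3.1). By a pigeonhole argument, they found mixtures of standard Gaussians in $\mathbb R^p$ with parameter distance of order $\sqrt p$ and exponentially small total variation distance. This is the isotropic Gaussian form of the obstruction we use. We need it for non-Gaussian laws, for arbitrary coordinate scales, and for many Gaussian noise levels at once.

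Our construction concatenates two known objects: the evolving secret-sharing scheme of Komargodski, Naor, and Yogev (2016), and secret sharing from random linear codes (Chen et al. 2007). Bogdanov et al. (2016) related secret sharing to approximation lower bounds, and Benhamouda, Halevi, and Stambler (2023) related weighted secret sharing to noisy channels.

### 1.2 OUR CONTRIBUTIONS

The results below concern known noise with independent coordinates, in the worst case over the classes of Section 2.

- **General Additive Noise:** For coordinates with bounded standardized densities, one explicit functional of their characteristic functions governs the sample complexity, up to constants in the exponent and accuracy (Theorem 1). Below exponential sample size, the noise term in (1) is optimal (Corollary 1).
- **Every Gaussian Noise Profile:** For proportional covariances, we give the minimax rate for all spectra and noise levels, including clean examples and infinite dimension (Theorem 2).
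- **A Critical Margin:** In that Gaussian model, the rate is also the order of the margin below which separable classes can force every rule to make 49% errors (Theorem 3).
- **Berkson Noise:** For log-concave coordinates, the trace improves to the largest eigenvalue, and no further (Theorem 4).

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Proofs are in the appendices.

## 2 CLASSIFICATION FRAMEWORK

Let $\mathcal X$ be $\mathbb R^p$ or $\ell_2$, and let $(X,Y)\in\mathcal X\times\{-1,+1\}$ have law $P$. Fix $A\ge1$. A class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ is *admissible* if its members are 1-Lipschitz and

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^k\xi_if(x_i)\Big|\le A\sqrt k\tag{2}$$

for all $k$ and all $x_1,\dots,x_k$, not necessarily distinct. Here the $\xi_i$ are independent fair signs. Other Lipschitz constants are handled by rescaling the inputs.

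Let $\varphi$ be a convex, classification-calibrated surrogate with Lipschitz constant $L_\varphi$ on $[-1,1]$. For convex $\varphi$, calibration holds exactly when $\varphi'(0)$ exists and is positive (Bartlett, Jordan, and McAuliffe 2006, Theorem 2). Write

$$R_\varphi(f)=\mathbb E\varphi(-Yf(X)),\qquad R(f)=\mathbb P\{\operatorname{sign}f(X)\ne Y\}.$$

For a given observation model, define

$$\mathcal E=\sup_{\mathcal F\text{ admissible}}\ \inf_{\hat f}\ \sup_P\Big\{\mathbb ER_\varphi(\hat f)-\inf_{f\in\mathcal F}R_\varphi(f)\Big\}.\tag{3}$$

The rule $\hat f$ takes values in $\mathcal F$, may be randomized, and knows the noise law of each example. Thus $\mathcal E$ is the best guarantee that, like (1), uses only the boundedness, Lipschitz constant and complexity of the class.

Let $\eta$ be a noise vector with law $\nu$ and independent centered coordinates. Denote their standard deviations by $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros in finite dimension, and their characteristic functions by $\chi_j$. Assume $0<D=\sum_j\sigma_j^2<\infty$.

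The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\varphi$ and, where it appears, on the constant $B$ below. We use $A/0=\infty$ and $e^{-\infty}=0$.

## 3 CLASSIFICATION WITH NOISY INPUTS

### 3.1 GENERAL ADDITIVE NOISE

Suppose we observe $n\ge1$ copies of $(X+\eta,Y)$, with $\eta$ independent of $(X,Y)$, and $m\ge0$ clean copies of $(X,Y)$. All examples are independent. Assume that, for some $B\ge1$,

$$\text{each coordinate of }\eta\text{ with }\sigma_j>0\text{ has a density bounded by }B/\sigma_j.\tag{4}$$

Log-concave coordinates satisfy (4) with $B=1$ (Lovász and Vempala 2007, Lemma 5.5). For $h,\varepsilon>0$, define

$$\psi_j(h)=\max_{|t|\le1/h}\log\frac1{|\chi_j(t)|},\qquad 
\Psi(\varepsilon)=\inf\Big\{\sum_{j:\,h_j<\sigma_j}\psi_j(h_j):\ \sum_jh_j^2\le\varepsilon^2\Big\}.\tag{5}$$

The infimum is over positive $h_j$, indexed by the coordinates with $\sigma_j>0$. Both quantities may be infinite. One can read $\psi_j(h)$ as the cost of resolving coordinate $j$ to precision $h$, and $\Psi(\varepsilon)$ as the least cost of total precision $\varepsilon$. Put

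$$\Gamma(\lambda)=\min\Big\{1,\ \inf_{\varepsilon>0}\Big(\varepsilon+\frac A{\sqrt{m+ne^{-\lambda\Psi(\varepsilon)}}}\Big)\Big\}.$$

**Theorem 1.** *Under (4),*

$$c\,\Gamma(1/1000)\le\mathcal E\le C\,\Gamma(C).$$

The proof is in Appendix B.2. At accuracy of order $\varepsilon$, a noisy example is therefore worth $\exp\{-\Theta(\Psi(\varepsilon))\}$ clean ones. The coordinates may have unrelated laws, and their characteristic functions may oscillate or vanish.

**Corollary 1.** *Under (4), if $\log n\le cD/\sigma_1^2$, then*

$$\mathcal E\asymp\min\Big\{1,\ \frac A{\sqrt m},\ \frac A{\sqrt n}+\sqrt D\Big\}.$$

In this range it is rate-optimal either to ignore the noise or to discard the noisy sample. Neither knowing $\nu$ nor combining the samples improves the order.

### 3.2 GAUSSIAN NOISE WITH ARBITRARY LEVELS

Now let $\eta$ be Gaussian. We observe independent examples $(X_i+\tau_i\eta_i,Y_i)$, $i\le n$, where $\eta_i$ is a copy of $\eta$ independent of $(X_i,Y_i)\sim P$. The known numbers $\tau_i\ge0$ are arbitrary, and $D_i=\tau_i^2D$. Every trace-class covariance is covered by passing to its eigenbasis.

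Set $\rho_0=\sqrt D$ and, for integers $\ell\ge1$,

$$\rho_\ell=\frac1{\sqrt\ell}\sum_{j\le\ell}\sigma_j+\Big(\sum_{j>\ell}\sigma_j^2\Big)^{1/2}.$$

This expression is familiar from Rademacher sums (Montgomery-Smith 1990). It tends to zero as $\ell\to\infty$. Define

$$\ell_i(\varepsilon)=\min\{\ell\ge0:\tau_i\rho_\ell\le\varepsilon\},\qquad N(\varepsilon)=\sum_{i=1}^ne^{-\ell_i(\varepsilon)},$$

$$\varepsilon^*=\min\Big\{1,\ \inf_{\varepsilon>0}\Big(\varepsilon+\frac A{\sqrt{N(\varepsilon)}}\Big)\Big\}.$$

**Theorem 2.** *In this Gaussian model, $\mathcal E\asymp\varepsilon^*$ for all $n$, $A$, $(\sigma_j)$ and $(\tau_i)$.*

The proof is in Appendix B.3. Different noise levels are best exploited by different choices of coordinates and scales, so the main task is to find one pair of classes that is hard at all levels. For an infinite sequence $(\tau_i)$, the theorem shows that $\mathcal E\to0$ exactly when $\sum_ie^{-\ell_i(\varepsilon)}=\infty$ for every $\varepsilon>0$.

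We next consider misclassification. Say that $P$ has *margin $\gamma$* for $\mathcal F$ if some $f\in\mathcal F$ satisfies $Yf(X)\ge\gamma$ almost surely.

**Theorem 3.** *In the setting of Theorem 2, put $\varepsilon_-=\varepsilon_+=\varepsilon^*$. Alternatively, in the setting of Theorem 1 with each $|\chi_j|$ nonincreasing on $[0,\infty)$, put $\varepsilon_-=\Gamma(1/1000)$ and $\varepsilon_+=\Gamma(C)$.*

*(a) For every admissible class and $\gamma\in(0,1]$, some rule has $\mathbb ER(\hat f)\le C\varepsilon_+/\gamma$ for all $P$ with margin $\gamma$.*

*(b) There is an admissible class for which every rule, even one returning classifiers outside the class, has $\mathbb ER(\hat f)\ge0.49$ for some $P$ with margin $c\varepsilon_-$.*

All the upper bounds so far are attained by data augmentation with signed weights. Let $\nu_i$ be the noise law of example $i$, with $\nu_i=\delta_0$ for clean examples.

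**Algorithm 1** Signed Data Augmentation

1. **Input:** For each example used, a finite signed measure $K_i$ such that $K_i*\nu_i$ is a probability measure. Let $V_i=|K_i|(\mathcal X)$ and $N=\sum_iV_i^{-2}$.
2. **Augmentation:** Independently draw $Z_i\sim|K_i|/V_i$, and let $\zeta_i=(dK_i/d|K_i|)(Z_i)\in\{-1,+1\}$.
3. **Output:** Minimize over $\mathcal F$, to within $L_\varphi A/(2\sqrt N)$,
$$\tilde R(f)=\frac1N\sum_i\frac{\zeta_i}{V_i}\big\{\varphi(-Y_if(X_i^*+Z_i))-\varphi(0)\big\}.$$

**Lemma 1.** *If $\int\|z\|_2\,d(K_i*\nu_i)(z)\le\beta$ for every example used, then Algorithm 1 has expected excess $\varphi$-risk at most $2L_\varphi\beta+12L_\varphi A/\sqrt N$.*

### 3.3 BERKSON NOISE

In the Berkson model, $X=X^*+\eta$ with $\eta$ independent of $X^*$, and $Y$ is conditionally independent of $X^*$ given $X$. We observe $n$ copies of $(X^*,Y)$ and $m$ copies of $(X,Y)$, all independent. The inner supremum in (3) is over all such laws.

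**Theorem 4.** *In the Berkson model with independent log-concave noise coordinates,*

$$\mathcal E\asymp\min\Big\{1,\ \frac A{\sqrt m},\ \frac A{\sqrt n}+\sigma_1\Big\}.$$

The upper bound comes from adding fresh noise to the training inputs, as in learning with corrupted features (van der Maaten et al. 2013). For isotropic noise, the noise terms in Corollary 1 and Theorem 4 differ by a factor $\sqrt p$, although (1) gives the two models the same bound.

## 4 EXAMPLES

**Identically distributed coordinates.** In $\mathbb R^p$, let $x=\sqrt D/\varepsilon\ge3$. At least half of any feasible $h_j$ in (5) are at most $\varepsilon\sqrt{2/p}$, so

$$\tfrac p2\,\psi_1(\varepsilon\sqrt{2/p})\le\Psi(\varepsilon)\le p\,\psi_1(\varepsilon/\sqrt p).$$

Table 1 follows. All four laws have the same $D$.

Table 1: Number of additively corrupted examples worth one clean example, at accuracy of order $\sqrt D/x$.

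| Laplace | Logistic | Gaussian | Uniform |
|---|---|---|---|
| $\exp\Theta(p\log x)$ | $\exp\Theta(px)$ | $\exp\Theta(px^2)$ | $\infty$ |

**Isotropic Gaussian noise with unequal levels.** Here example $i$ contributes $1$ to $N(\varepsilon)$ if $D_i\le\varepsilon^2$, and $\exp(-\lceil pD_i/\varepsilon^2\rceil)$ otherwise. If $n\le e^p$, the contributions of the second kind total at most one. Ordering the levels as $D_{(1)}\le\dots\le D_{(n)}$, we then get

$$\mathcal E\asymp\min\Big\{1,\ \min_{k\le n}\Big(\sqrt{D_{(k)}}+\frac A{\sqrt k}\Big)\Big\}.$$

Thus it is rate-optimal to keep the least noisy examples and apply no correction.

## 5 DISCUSSION

The trace in (1) is unavoidable for additive noise of large effective rank, but not for log-concave Berkson noise. Our lower bounds are worst-case statements, and particular classes such as linear classifiers may admit better corrections. The constants are dimension-free but very large. Theorem 1 leaves a constant factor in the exponent, so it does not identify the exact polynomial rate for Laplace noise in fixed dimension. We do not treat Gaussian covariances that are not proportional, or the computational cost of Algorithm 1.

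## REFERENCES

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript under review.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101.

Benhamouda, F., Halevi, S., and Stambler, L. (2023). Weighted secret sharing from wiretap channels. In *Information-Theoretic Cryptography*.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Chen, H., Cramer, R., Goldwasser, S., de Haan, R., and Vaikuntanathan, V. (2007). Secure computation from random error correcting codes. In *EUROCRYPT*.

Dang, H., Patil, P., and Rinaldo, A. (2027). High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617.

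Daras, G., Cherapanamjeri, Y., and Daskalakis, C. (2024). How much is a noisy image worth? Data scaling laws for ambient diffusion. arXiv:2411.02780.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Komargodski, I., Naor, M., and Yogev, E. (2016). How to share a secret, infinitely. In *Theory of Cryptography Conference*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21.

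Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. arXiv:1710.11592.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21.

van der Maaten, L., Chen, M., Tyree, S., and Weinberger, K. (2013). Learning with marginalized corrupted features. In *International Conference on Machine Learning*.

# APPENDICES: TECHNICAL DETAILS

## A SEPARATED CLASSES THAT NOISE CONCEALS

**Definition A.1.** Probability measures $P_+,P_-$ are *$r$-separated* if they are carried by bounded sets $U_+,U_-$ such that, for $X\sim P_y$, the distance $\operatorname{dist}(X,U_{-y})$ is almost surely positive and is at least $r$ with probability at least $1/2$. They are *strictly $r$-separated* if it is almost surely at least $r$.

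### A.1 THE CODE

Let $I_0,\dots,I_{\bar k}$ be disjoint sets of coordinates, called blocks, with $|I_k|=4^k$ and union $I$. Fix weights $\omega_k>0$ with $\sum_k\omega_k\ge1$, and put $w_j=4^{-k}\omega_k$ for $j\in I_k$. Call $E\subseteq\{0,\dots,\bar k\}$ *qualified* if $\sum_{k\notin E}\omega_k<1/4$. A set $T\subseteq I$ *exposes* block $k$ if $|T\cap I_k|\ge4^k/32$.

**Lemma A.1.** *There are random words $b^+,b^-\in\{0,1\}^I$ with the following properties.*

*(a) Any possible values of $b^+$ and $b^-$ differ on a set of $w$-weight at least $1/128$.*

*(b) If the set of blocks exposed by $T$ is not qualified, the restrictions $b^+_T$ and $b^-_T$ have the same law.*

*Proof.* **Step 1: Share a bit among the blocks.** We use a form of the scheme of Komargodski, Naor, and Yogev (2016). Let $z_\emptyset$ be the secret bit, equal to $0$ for $b^+$ and $1$ for $b^-$. Let $z_F=0$ for qualified $F$, and let the remaining $z_F$ be independent fair bits. The share of block $k$ consists of the $2^k$ bits

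$$z_F\oplus z_{F\cup\{k\}},\qquad F\subseteq\{0,\dots,k-1\}.$$

The shares of a qualified set $E$ determine $z_\emptyset\oplus z_E=z_\emptyset$, by telescoping along the initial segments of $E$.

If $E$ is not qualified, neither is any subset of it. Flip $z_F$ for all $F\subseteq E$. This flips the secret and preserves the law of the fair bits. It leaves the share of each $k\in E$ unchanged, because $F\subseteq E$ exactly when $F\cup\{k\}\subseteq E$. Hence the joint law of these shares does not depend on the secret.

**Step 2: Encode each share.** Let $q=4^k$. We need a randomized encoding of $2^k$ bits into $q$ bits such that encodings of different messages differ in at least $q/32$ places, and any fewer than $q/32$ positions have a law that does not depend on the message. For $q\le16$, pad with zeros.

For $q\ge64$, encode $v$ as $Gv+Hu$ over $\mathbb F_2$, with $u$ uniform on $\mathbb F_2^{q/2}$. To find suitable matrices, choose $G,H$ uniformly. At most $2^{q/4}$ words have Hamming weight below $q/32$, because the binary entropy of $1/32$ is below $1/4$. Since $2^k\le q/8$, the probability that some $Gv+Hu$ with $v\ne0$ is such a word is at most

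$$2^{q/8+q/2+q/4-q}=2^{-q/8}.$$

The probability that some fewer than $q/32$ rows of $H$ are linearly dependent is at most $2^{q/4-q/2}$. Fix matrices for which neither event occurs. Different messages are then at the required distance, and any fewer than $q/32$ positions are uniform.

**Step 3: Concatenate.** Encode the shares independently. For opposite secrets, the blocks whose shares agree cannot form a qualified set. The other blocks have total weight at least $1/4$, and in each of them at least a $1/32$ fraction of the positions differ. This proves (a).

Given the shares, the blocks are independent, and the positions of $T$ in unexposed blocks have a fixed law. Step 1 applied to the exposed blocks proves (b). ∎

### A.2 FROM WORDS TO INPUTS

**Lemma A.2.** *Let $r>0$, and let $t_j>0$ satisfy $t_j^{-2}\ge(256r)^2w_j$ for $j\in I$. Consider finitely many noise laws with independent coordinates and finite second moments, each equipped with numbers $a_k\in[0,\infty)$. Assume that one of the following holds for all these laws and all $j\in I_k$:*

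*(i) $|\chi_j(t_j)|\le e^{-a_k}$, and $\sum_k\omega_k=1$;*

*(ii) $|\chi_j(t)|\le e^{-a_k}$ for every $t\ge t_j$.*

*Then there is one $r$-separated pair, strictly separated in case (ii), such that each of these laws $\nu$ satisfies*

$$\mathrm{TV}(P_+*\nu,P_-*\nu)\le\mathbb P(E\text{ is qualified}).$$

*Here $E$ is a random set, depending on $\nu$, with independent memberships and*

$$\mathbb P(k\in E)\le\exp(4^k-4^ka_k/32).\tag{A.1}$$

*Proof.* **Step 1: Construction.** Take $g=\cos$ in case (i), and $g=\operatorname{sign}(\cos)\,\mathbb 1\{|\cos|\ge2^{-1/2}\}$ in case (ii). For a large integer $Q$, let $\mu_{j,b}$ have density proportional to

$$\big((-1)^bg(t_jx)\big)_+\,\mathbb 1\{|t_jx|\le2\pi Q\}.$$

To sample $P_y$, draw $b^y$, draw the coordinates $j\in I$ independently from $\mu_{j,b^y_j}$, and set the others to zero. Let $U_y$ consist of the points of this finite-dimensional box where all $\cos(t_jx_j)$ are nonzero and their signs encode a possible value of $b^y$.

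**Step 2: Separation.** The sign pattern is locally constant at each point of $U_y$, so the distance to $U_{-y}$ is positive. Call $j$ *bad* if $t_jX_j$ is within $1/16$ of a zero of the cosine. In case (ii), no coordinate is bad. In case (i), each is bad with probability $1-\cos(1/16)\le1/512$. By Markov's inequality, the bad coordinates then have weight at most $1/256$ with probability at least $1/2$.

On that event, Lemma A.1(a) shows that reaching $U_{-y}$ requires changing the sign in good coordinates of weight at least $1/256$. The squared distance is therefore at least $16^{-2}(256r)^2/256=r^2$.

**Step 3: One noisy coordinate.** Let $\eta^{(j)}$ be the $j$th noise coordinate, and let $q_j$ be the total variation distance between $\mu_{j,0}$ and $\mu_{j,1}$ after adding it. Interchanging the convolution and the restriction to the window changes the unnormalized difference of densities by at most $2\mathbb E|\eta^{(j)}|$ in $L^1$. The normalization grows linearly in $Q$. Hence

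$$\lim_{Q\to\infty}q_j=\frac{\|\mathbb Eg(\cdot-t_j\eta^{(j)})\|_1}{\|g\|_1},$$

with norms normalized over one period.

In case (i), the limit is $|\chi_j(t_j)|$. In case (ii), $g$ has mean zero and $\|g\|_2/\|g\|_1=\sqrt2$, so Parseval's identity bounds the limit by $\sqrt2e^{-a_k}$. Fix $Q$ so large that $q_j\le2e^{-a_k}$ for all coordinates and laws considered.

**Step 4: Reduction to erasures.** The two noisy laws of coordinate $j$ can be written as $(1-q_j)\pi_j+q_j\pi_{j,b}$, where $\pi_j$ does not depend on $b$. Thus the noisy input is a randomized function of $(T,b^y_T)$, where $T$ is independent of $b^y$ and contains each $j$ independently with probability $q_j$.

Let $E$ be the set of blocks exposed by $T$. Lemma A.1(b) gives the total variation bound. A union bound over subsets of $I_k$ gives $\mathbb P(k\in E)\le2^{4^k}(2e^{-a_k})^{4^k/32}$, which implies (A.1). ∎

### A.3 FROM INDISTINGUISHABILITY TO RISK

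The following is a version of Assouad's argument. Let $0<r\le1$ and $M=\lceil A^2/r^2\rceil$.

**Lemma A.3.** *Suppose the model contains laws indexed by $\theta\in\{-1,+1\}^M$, under which $X$ has a common distribution and $Y=\theta_{a(X)}z(X)$. Here $a:\mathcal X\to\{1,\dots,M\}$ and $z:\mathcal X\to\{-1,+1\}$ are fixed. Suppose also that:*

- *each $f_\theta(x)=\theta_{a(x)}z(x)\mu(x)$ is 1-Lipschitz, where $0\le\mu\le r/2$ and $\mathbb E\mu(X)\ge r/4$;*
- *flipping one entry of $\theta$ changes the law of the training sample by at most $1/50$ in total variation.*

*Then $\{f_\theta\}$ is admissible, every rule has expected misclassification error at least $0.49$ for some $\theta$, and $\mathcal E\ge cr$.*

*Proof.* If $k_a$ of the points in (2) lie in cell $a$, the left side of (2) is at most $(r/2)\sum_a\sqrt{k_a}\le(r/2)\sqrt{Mk}\le A\sqrt k$.

Take $\theta$ uniform. Condition on the test input $X$ and on all entries of $\theta$ except $\theta_{a(X)}$. Any trained function with $|\hat g|\le b$ then satisfies

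$$\mathbb E\{Y\hat g(X)\}\le b/50.\tag{A.2}$$

For sign-valued $\hat g$, this gives error at least $0.49$.

Choose $u_0\in(0,1]$ such that $\varphi(-u)\le\varphi(0)-\varphi'(0)u/2$ on $[0,u_0]$, and use the admissible class $\{u_0f_\theta\}$. We have $R_\varphi(u_0f_\theta)\le\varphi(0)-\varphi'(0)u_0r/8$. By convexity and (A.2), a rule with values in this class has average risk at least $\varphi(0)-\varphi'(0)u_0r/100$. Subtracting proves the last claim. ∎

**Lemma A.4.** *In an additive model, suppose that $P_\pm$ are $r$-separated and*

$$\sum_i\mathrm{TV}(P_+*\nu_i,P_-*\nu_i)\le\frac{A^2}{50r^2}.$$

*Then $\mathcal E\ge cr$. If the separation is strict, the conclusion of Theorem 3(b) holds with margin $r/2$.*

*Proof.* The function

$$f(x)=\tfrac12\big[\min\{r,\operatorname{dist}(x,U_-)\}-\min\{r,\operatorname{dist}(x,U_+)\}\big]$$

is 1-Lipschitz and has bounded support. Under $P_y$, the quantity $yf$ is positive and equals $r/2$ with probability at least $1/2$. Under strict separation it equals $r/2$ almost surely.

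Choose $x_1,\dots,x_M$ so far apart that the supports of the translates $f(\cdot-x_a)$ are at mutual distance at least $r$. Then $f_\theta=\sum_a\theta_af(\cdot-x_a)$ is 1-Lipschitz. Draw $a$ and a sign $y$ independently and uniformly, draw $X-x_a\sim P_y$, and set $Y=\theta_ay$.

Flipping $\theta_a$ changes the law of example $i$ by at most $M^{-1}\mathrm{TV}(P_+*\nu_i,P_-*\nu_i)$. These bounds sum to at most $1/50$, so Lemma A.3 applies. ∎

## B PROOFS OF THEORETICAL RESULTS

We use the Jackson density $J(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$ and its rescaling $J_h=h^{-1}J(\cdot/h)$. The density $J$ has second moment $12$, and its Fourier transform $\hat J$ is supported in $[-1,1]$.

### B.1 PROOF OF LEMMA 1

**Step 1: A weighted form of (2).** For $\alpha_i>0$, we claim that

$$\mathbb E\sup_f\Big|\sum_i\xi_i\alpha_if(x_i)\Big|\le\sqrt2A\|\alpha\|_2.\tag{B.1}$$

Apply (2) with $x_i$ repeated $k_i=\lceil s\alpha_i^2\rceil$ times. A sum of $k_i$ signs is symmetric, and by Khintchine's inequality its mean absolute value is at least $\sqrt{k_i/2}$. Jensen's inequality and the contraction principle for scalar multipliers show that $\sqrt{s/2}$ times the left side of (B.1) is at most $A(\sum_ik_i)^{1/2}$. Let $s\to\infty$.

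**Step 2: Bias and fluctuation.** We have

$$\mathbb E\tilde R(f)=\sum_i\frac1{NV_i^2}\int\mathbb E\varphi(-Yf(X+z))\,d(K_i*\nu_i)(z)-\varphi(0).$$

This is within $L_\varphi\beta$ of $R_\varphi(f)-\varphi(0)$ for every $f$.

Symmetrization costs a factor $2$. Removing $L_\varphi$-Lipschitz maps that vanish at zero costs a factor $2L_\varphi$ (Ledoux and Talagrand 1991, Theorem 4.12). With $\alpha_i=1/(NV_i)$ in (B.1), we obtain

$$\mathbb E\sup_f|\tilde R(f)-\mathbb E\tilde R(f)|\le4\sqrt2L_\varphi A/\sqrt N.$$

The expected excess risk is at most twice the sum of the bias and fluctuation bounds, plus the optimization tolerance. Since $8\sqrt2+1/2<12$, the lemma follows. ∎

### B.2 PROOF OF THEOREM 1 AND COROLLARY 1

**Step 1: Two consequences of (4).** Plancherel's identity gives $\int|\chi_j|^2\le2\pi B/\sigma_j$. Restricting the integral to $[-1/h,1/h]$ yields

$$\sigma_j/h\le\pi Be^{2\psi_j(h)}.\tag{B.2}$$

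Next, let $Z=\eta^{(j)}/\sigma_j$, and write $|\chi_j(1/\sigma_j)|=\mathbb E\cos(Z-\alpha)$ for a suitable $\alpha$. We have $\mathbb P(|Z|\le2)\ge3/4$. The points of $[-2,2]$ within $1/(8B)$ of $\alpha+2\pi\mathbb Z$ have probability at most $1/4$. Hence $1-|\chi_j(1/\sigma_j)|\ge\frac12\{1-\cos(1/(8B))\}$, and

$$\psi_j(h)\ge c_B>0\qquad\text{for }h\le\sigma_j.\tag{B.3}$$

**Step 2: Upper bound.** Suppose $\Psi(\varepsilon)<\infty$. Choose a feasible $h$ in (5) with cost at most $2\Psi(\varepsilon)$. By (B.3), this is possible even when $\Psi(\varepsilon)=0$, and only finitely many $j$ have $h_j<\sigma_j$.

For each such $j$, let $K^{(j)}$ have Fourier transform $\hat J(h_jt)/\chi_j(t)$ on $|t|\le1/h_j$, and zero elsewhere. Put $F(t)=\hat J(t)/\chi_j(t/h_j)$ on $[-1,1]$. Rescale by $h_j$, then apply the Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity. This gives

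$$\|K^{(j)}\|_1\le\|F\|_\infty+\|F'\|_\infty\le6\frac{\sigma_j}{h_j}e^{2\psi_j(h_j)}\le e^{C\psi_j(h_j)}.$$

The second inequality uses $|\hat J'|\le\sqrt{12}$ and $|\chi_j'|\le\sigma_j$. The third uses (B.2) and (B.3).

Let $K$ be the product of these kernels, with $\delta_0$ in the other coordinates. Then $K*\nu$ is a product probability measure whose corrected coordinates have densities $J_{h_j}$. Its second moment is at most $12\varepsilon^2$.

Use $K$ for noisy examples and $\delta_0$ for clean ones. Lemma 1 applies with $\beta=\sqrt{12}\,\varepsilon$ and $N\ge m+ne^{-C\Psi(\varepsilon)}$. If $\Psi(\varepsilon)=\infty$, use only the clean examples. Together with the trivial bound $\mathcal E\le2L_\varphi$, this proves the upper bound.

**Step 3: Frequencies for the lower bound.** Fix $\varepsilon>0$ and $0<\Lambda<\Psi(\varepsilon)$, and put $u^2=\varepsilon^2/\Lambda$. The function $e^{-\psi_j(h)}$ is continuous and nondecreasing in $h$, with limits $0$ and $1$. Hence some $H_j>0$ satisfies $\psi_j(H_j)=H_j^2/u^2$. For $h_j=\min\{H_j,\sigma_j\}$,

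$$\psi_j(h_j)\,\mathbb 1\{h_j<\sigma_j\}\le h_j^2/u^2\le\psi_j(h_j).$$

If $\sum_jh_j^2\le\varepsilon^2$, the first inequality would give $\Psi(\varepsilon)\le\Lambda$. So some finite set of coordinates has $\sum_jh_j^2>\varepsilon^2$.

Let $b=\pi Be^{256}$. By the second inequality and (B.2), there are $0<t_j\le b/h_j$ with

$$|\chi_j(t_j)|\le\exp\big(-\max\{128,\,h_j^2/u^2\}\big).$$

**Step 4: Blocks.** Sort the finite set by decreasing $h_j$, and split it into consecutive blocks of sizes $1,4,16,\dots$. Discard an incomplete last block. Let $\bar h_k$ be the smallest $h_j$ in $I_k$, and put

$$W_k=4^k\bar h_k^2,\qquad W=\sum_kW_k,\qquad\omega_k=W_k/W.$$

The block following $I_k$, complete or not, has $\sum_jh_j^2\le4W_k$. Thus $\varepsilon^2<W_0+4W\le5W$. It follows that $t_j^{-2}\ge Ww_j/b^2\ge(256r)^2w_j$ for $r=\varepsilon/(600b)$.

Apply Lemma A.2(i) with $a_k=64+\bar h_k^2/(2u^2)$. Writing $\lambda=1/(64u^2)$, inequality (A.1) becomes $\mathbb P(k\in E)\le\exp(-4^k-\lambda W_k)$. A qualified set has $\sum_{k\in E}W_k>3W/4$. The exponential Markov inequality gives

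$$\mathrm{TV}(P_+*\nu,P_-*\nu)\le e^{-3\lambda W/4}\prod_k(1+e^{-4^k})\le2e^{-\Lambda/500}.\tag{B.4}$$

If every $|\chi_j|$ is nonincreasing on $[0,\infty)$, case (ii) applies with the same parameters and makes the separation strict.

**Step 5: Conclusion.** Take $\varepsilon=\Gamma(1/1000)/2$. The definition of $\Gamma$ gives

$$m+ne^{-\Psi(\varepsilon)/1000}\le A^2/\varepsilon^2.$$

If $0<\Psi(\varepsilon)<\infty$, use (B.4) with $\Lambda=\Psi(\varepsilon)/2$. If $\Psi(\varepsilon)=\infty$, take $\Lambda$ so large that $2ne^{-\Lambda/500}\le1$. If $\Psi(\varepsilon)=0$, let $P_\pm$ be point masses at distance $r$. In every case the sum in Lemma A.4 is at most $2A^2/\varepsilon^2\le A^2/(50r^2)$. This proves Theorem 1.

**Step 6: Corollary 1.** Let $\varepsilon\le\sqrt D/2$. For feasible $h$, the coordinates with $h_j\ge\sigma_j$ carry variance at most $D/4$. There are therefore at least $3D/(4\sigma_1^2)$ others, and (B.3) gives $\Psi(\varepsilon)\ge3c_BD/(4\sigma_1^2)$. Under the hypothesis, $ne^{-\Psi(\varepsilon)/1000}\le1$. Treating $\varepsilon>\sqrt D/2$ separately, we obtain

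$$\Gamma(1/1000)\ge\min\Big\{1,\ \frac A{\sqrt{m+1}},\ \frac{\sqrt D}2+\frac A{\sqrt{m+n}}\Big\}.$$

This has the stated order. For the upper bound, take $\varepsilon=\sqrt D$, where $\Psi=0$, or let $\varepsilon\to0$. ∎

### B.3 PROOF OF THEOREMS 2 AND 3

**Step 1: Upper bound.** Fix $\tau>0$ and $\ell\ge1$, and let $S=\sum_{j\le\ell}\sigma_j$. For $j\le\ell$ with $\sigma_j>0$, put $h_j^2=\tau^2\sigma_jS/\ell$ and

$$K^{(j)}=\sum_{l\ge0}\frac{(-\tau^2\sigma_j^2/2)^l}{l!}J_{h_j}^{(2l)}.$$

Bernstein's inequality states that $\|g'\|_1\le\|g\|_1/h$ when $\hat g$ is supported in $[-1/h,1/h]$. It gives $\|K^{(j)}\|_1\le\exp\{\tau^2\sigma_j^2/(2h_j^2)\}$. Taking Fourier transforms shows that $K^{(j)}*\mathcal N(0,\tau^2\sigma_j^2)=J_{h_j}$.

The product kernel, with $\delta_0$ elsewhere, therefore has $V^2\le e^\ell$. The corrected noise has second moment

$$12\tau^2S^2/\ell+\tau^2\sum_{j>\ell}\sigma_j^2\le12\tau^2\rho_\ell^2.$$

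For $\ell=0$, use $K=\delta_0$. Apply Lemma 1 with $(\tau,\ell)=(\tau_i,\ell_i(\varepsilon))$ for example $i$. This yields $\mathcal E\le C\varepsilon^*$.

**Step 2: One pair for all noise levels.** Let $\varepsilon=\varepsilon^*/2$, so that $N(\varepsilon)\le A^2/\varepsilon^2$. Write $\ell_i=\ell_i(\varepsilon)$. Whenever $\ell_i\ge1$,

$$\tau_i\rho_{\ell_i-1}>\varepsilon.\tag{B.5}$$

These finitely many strict inequalities persist if $\sigma_j$ is replaced by zero for all sufficiently large $j$. We use this truncated sequence below. The pair will vanish in the omitted coordinates, so the noise there is irrelevant.

Let $I_0=\{1\}$, $I_1=\{2,\dots,5\}$, and so on. Put $s_k=\min_{j\in I_k}\sigma_j$, and define

$$u_k=4^ks_k,\qquad S_k=\sum_{l\le k,\ l\text{ even}}u_l,\qquad v_k=4^ks_k^2,\qquad T_k=\sum_{l\ge k,\ l\text{ odd}}v_l.$$

Use the blocks with $s_k>0$, with weights

$$\omega_k=u_k/S_k\quad(k\text{ even}),\qquad\omega_k=v_k/T_k\quad(k\text{ odd}).$$

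Note that $\omega_0=1$. The even blocks will account for the first term of $\rho_\ell$, and the odd blocks for the second.

Set $r=\varepsilon/(2\cdot10^6)$ and $t_j^{-2}=(256r)^2w_j$. Lemma A.2(ii), with $a_k=\tau^2s_k^2t_j^2/2$, gives one strictly $r$-separated pair for all $\tau\in\{\tau_1,\dots,\tau_n\}$. Writing $\kappa=\tau^2/(2^{22}r^2)$, inequality (A.1) reads

$$\mathbb P(k\in E)\le\begin{cases}\exp(4^k-\kappa u_kS_k),&k\text{ even},\\ \exp(4^k-\kappa4^kT_k),&k\text{ odd}.\end{cases}\tag{B.6}$$

**Step 3: Comparison with $\rho_\ell$.** Fix $i$ with $\ell_i\ge1$, and put $\tau=\tau_i$ and $\ell=\ell_i-1$. Choose an even $d\ge0$ such that $q=4^d$ satisfies $q\le\ell+1<16q$.

The two blocks following $I_k$ contain $20\cdot4^k$ coordinates, all with $\sigma_j\le s_k$. Therefore

$$\sum_{j\in I_0\cup\dots\cup I_{d+2}}\sigma_j\le21S_d,\qquad\sum_{j>\max I_{d+1}}\sigma_j^2\le20T_{d+1}.$$

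The first sum includes all $j\le\ell+1$, so $\sigma_{\ell+1}\le21S_d/q$. Also, $\max I_{d+1}\le16q/3$, and $\ell\ge q/2$ unless $\ell=0$. Hence

$$\rho_\ell\le21\big(\sqrt2+\sqrt{16/3}\big)\frac{S_d}{\sqrt q}+\sqrt{20T_{d+1}}\le100\max\Big\{\frac{S_d}{\sqrt q},\sqrt{T_{d+1}}\Big\}.$$

By (B.5) and the choice of $r$, either $\kappa S_d^2\ge80q$ or $\kappa T_{d+1}\ge80$.

**Step 4: The case $\kappa S_d^2\ge80q$.** In this step, sums and products run over the even blocks $k\le d$ in use. With $S_{-2}=0$, we have $S_k^2-S_{k-2}^2\le2u_kS_k$, so $\sum_ku_kS_k\ge S_d^2/2$. If $E$ is qualified, then

$$\sum_{k\notin E}u_kS_k=\sum_{k\notin E}\omega_kS_k^2\le S_d^2/4,$$

and thus $\sum_{k\in E}u_kS_k\ge S_d^2/4$. By (B.6) and the exponential Markov inequality,

$$\mathbb P(E\text{ is qualified})\le e^{-\kappa S_d^2/4}\prod_k(1+e^{4^k})\le e^{-20q+3q}\le e^{-16q}.$$

**Step 5: The case $\kappa T_{d+1}\ge80$.** Let $G$ consist of the odd $k>d$ with $T_k\ge T_{d+1}/2$. Then $\sum_{k\in G}v_k\ge T_{d+1}/2$, so $\sum_{k\in G}\omega_k\ge1/2$. Every qualified set therefore meets $G$. By (B.6),

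$$\mathbb P(E\text{ is qualified})\le\sum_{k>d}e^{-39\cdot4^k}\le e^{-16q}.$$

**Step 6: Conclusion.** In both cases, $\mathrm{TV}(P_+*\nu_i,P_-*\nu_i)\le e^{-16q}\le e^{-\ell_i}$. The bound $e^{-\ell_i}$ is trivial when $\ell_i=0$. Summing over $i$ gives at most $N(\varepsilon)\le A^2/\varepsilon^2\le A^2/(50r^2)$. Lemma A.4 completes the proof of Theorem 2.

The pair is strictly separated. So is the pair in Appendix B.2 when the $|\chi_j|$ are nonincreasing. Lemma A.4 therefore also proves Theorem 3(b).

For Theorem 3(a), apply Lemma 1 with the same kernels and $\varphi(u)=(1+u/\gamma)_+$. This loss dominates the 0-1 loss and has $L_\varphi=1/\gamma$. Its minimal risk over $\mathcal F$ is zero under margin $\gamma$. ∎

### B.4 PROOF OF THEOREM 4

**Step 1: Upper bound.** A log-concave law on $\mathbb R$ with variance $\sigma^2$ satisfies $\operatorname{Var}g\le12\sigma^2\mathbb E(g')^2$ (Bobkov 1999). By tensorization, $\operatorname{Var}f(x+\eta)\le12\sigma_1^2$ for every bounded 1-Lipschitz $f$ and every $x$. In $\ell_2$, this follows by truncating $\eta$ and passing to the limit.

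If $\eta'$ is a fresh copy of $\eta$, conditioning on $X^*$ gives

$$\big|\mathbb E\varphi(-Yf(X^*+\eta'))-R_\varphi(f)\big|\le L_\varphi\,\mathbb E|f(X^*+\eta')-f(X^*+\eta)|\le\sqrt{24}L_\varphi\sigma_1.$$

By the fluctuation bound of Appendix B.1, empirical risk minimization on $(X_i^*+\eta_i',Y_i)$ has expected excess risk at most $C(\sigma_1+A/\sqrt n)$. The clean sample alone gives $CA/\sqrt m$, and any rule gives $2L_\varphi$.

**Step 2: Lower bound.** We apply Lemma A.3 twice. Let $\alpha$ be the median of $\eta^{(1)}$, and let $Q$ be large. Let the first coordinate of $X^*$ be uniform on $\{Qa-\alpha:1\le a\le M\}$, and let its other coordinates vanish. Let $a(x)$ be the index in $\{1,\dots,M\}$ nearest to $x_1/Q$, and put $s(x)=x_1-Qa(x)$. In both applications $Y$ is a function of $X$, so the laws belong to the Berkson model.

First take

$$r=\min\Big\{1,\frac A{8\sqrt{m+n}}\Big\},\qquad z=1,\qquad\mu=\min\{r/2,(Q/2-|s|)_+\}.$$

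Flipping $\theta_a$ affects an example only if $a(X)=a$, which has probability tending to $1/M$ as $Q\to\infty$. The sample law thus changes by at most $1/64+o(1)$. Also, $\mathbb E\mu(X)\to r/2$.

Second, take

$$r=\min\Big\{1,\frac{\sigma_1}4,\frac A{8\sqrt m}\Big\},\qquad z=\operatorname{sign}s,\qquad\mu=\min\{r/2,|s|,(Q/2-|s|)_+\}.$$

The density of $\eta^{(1)}$ is at most $1/\sigma_1$, so $\mu(X)=r/2$ with probability at least $3/4-o(1)$. Outside an event of probability $o(1)$, we have $z(X)=\operatorname{sign}(\eta^{(1)}-\alpha)$, a fair sign independent of $X^*$, and $a(X)$ is determined by $X^*$. The noisy examples therefore contribute $o(1)$ to the total variation. The clean ones contribute at most $m/M+o(1)\le1/64+o(1)$.

In both cases the $f_\theta$ are 1-Lipschitz, so Lemma A.3 applies for large $Q$. The larger of the two values of $r$ is at least a constant times $\min\{1,A/\sqrt m,A/\sqrt n+\sigma_1\}$. ∎
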